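# A Short Consistency Proof for Change Point Detection and Node Clustering in Time Series of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose the nodes of a fixed graph carry a signal that is piecewise constant over time and over the graph, and that is measured with noise. Xu and Lee proposed a minimum description length criterion for this problem, and their main theorem states that its minimizer recovers the change points and node clusters almost surely. This paper derives the theorem from one inequality with two nonnegative terms. One term limits the number of fitted clusters, and the other forces each fitted cluster to lie inside a true one. The only outside results used are the strong law of large numbers and Doob's maximal inequality. Gaussian noise is not required, and the argument also covers binomial data.**

***Index Terms*—basic inequality, change point detection, minimum description length principle, node clustering, strong consistency**

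## I. Introduction

A city places an air quality sensor in each of its neighborhoods and collects many readings every day. The neighborhoods form a graph, with an edge wherever two of them touch. An analyst wants to know on which days the pollution map changed, and which groups of adjoining neighborhoods shared a level between those days. If the readings become more and more numerous, will a given method eventually answer both questions exactly?

To make this precise, fix a graph with $p$ nodes and a number $T$ of time points. Call a pair $v=(t,i)$ of a time and a node a *cell*. Each cell has a sequence of measurements

$$x_{v,j}=\beta_v+\varepsilon_{v,j},\qquad j=1,2,\ldots,$$

of which the first $n_v$ are observed. The counts $n_v$ are indexed by their total $n$, which tends to infinity. The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

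For Gaussian errors, Xu and Lee [1] derived a selection criterion from the minimum description length (MDL) principle [2]. Their Theorem 1 asserts that it is strongly consistent. Their proof uses four lemmas. It analyzes the residual sums of squares of models that merge true clusters, compares the penalties of nested models, and derives a chi-squared law for the gain from splitting a cluster. That law bounds the gain only in probability, whereas the theorem needs a bound along sample paths. Lemma 1 below supplies one.

The closest general results concern the strong consistency of information criteria. They are due to Hannan and Quinn [3], Nishii [4], and Rao and Wu [5]; see also [6] and, for a recent example, [7]. The standard argument, which can be adapted to the present problem, separates the wrong models into two classes. Underfitted models are shown to lose an amount of order $n$, and the gain of overfitted models is bounded by the law of the iterated logarithm. Related consistency results for MDL image segmentation were obtained by Aue and Lee [8].

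The proof given here does not classify the wrong models or compute a limit or a distribution for any of them. It also avoids the law of the iterated logarithm. It bounds the criterion at the true model and reads the theorem off that bound. Its ingredients are not new. Comparing a minimizer with the truth is the "basic inequality" method of penalized estimation [9], more often used for risk bounds; see [10] for such bounds on graphs. The dyadic blocking in Lemma 1 is a classical device for proving strong laws.

## II. Methodology

We first write the criterion of [1] in terms of partitions of the cells, and then state the results.

### A. Models as Partitions

A model $\mathcal F=(\mathcal T,\mathcal C)$ has two parts. The first is a set $\mathcal T$ of change points $1<t_1<\cdots<t_M\le T$; put $t_0=1$ and $t_{M+1}=T+1$. The second, $\mathcal C$, gives for each interval $[t_{m-1},t_m)$ a partition of the nodes into $d^{(m)}$ connected clusters. Cluster labels are immaterial.

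The product of an interval with one of its clusters is a *block*. The blocks partition the cells and determine both $\mathcal T$ and $\mathcal C$. We therefore identify $\mathcal F$ with its set of blocks, so that $|\mathcal F|=\sum_m d^{(m)}$. There are finitely many models.

### B. The MDL Criterion

A block $B$ contains $N_B=\sum_{v\in B}n_v$ observations, and their average is the fitted value $\hat\beta^{\mathcal F}_v$ for every $v\in B$. Put

$$\mathrm{SSE}(\mathcal F)=\sum_v\sum_{j\le n_v}(x_{v,j}-\hat\beta_v^{\mathcal F})^2 .$$

The criterion [1, Eq. (18)] is

$$\mathrm{MDL}(\mathcal F)=a(\mathcal F)+\frac12\sum_{B\in\mathcal F}\log N_B+\frac n2\log\frac{\mathrm{SSE}(\mathcal F)}{n},\tag{1}$$

where

$$a(\mathcal F)=\log(M+1)+\sum_{m=1}^{M}\log(t_m-t_{m-1})+(p+1)\sum_{m=1}^{M+1}\log d^{(m)}$$

does not depend on $n$. We use natural logarithms, since the base does not affect the minimizer. The estimate $\hat{\mathcal F}=(\hat{\mathcal T},\hat{\mathcal C})$ is any minimizer of (1).

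### C. Theoretical Properties

Let $\mathcal F^0=(\mathcal T^0,\mathcal C^0)$ be the true model, so that the signal $\beta$ is constant on each of its blocks. The setting of [1] involves two conditions.

**(C1)** The true boundaries are real. At each true change point the signal changes at some node. Within a true interval, two true clusters joined by an edge have different signal values.

**(C2)** All counts grow at the same linear rate: $n_v/n\to\gamma_v>0$ for every cell $v$.

Apart from the strong law, the following estimate is all the probability we need.

**Lemma 1.** *Let $S_k$ be the partial sums of independent and identically distributed variables with mean zero and a finite fourth moment. Then $S_k^2=o(k\log k)$ almost surely.*

The main theorem of [1] is the Gaussian case of the next result.

**Theorem 1.** *Assume (C1) and (C2), with the numbers of change points and clusters unknown. With probability one, $\mathcal F^0$ is the unique minimizer of (1) for all large $n$. In particular,*

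$$\hat{\mathcal T}\to\mathcal T^0\ \text{a.s.}\qquad\text{and}\qquad\hat{\mathcal C}\to\mathcal C^0\ \text{a.s.}$$

Appendixes A and B contain the entire proof. Three remarks relate the statement to [1].

First, (C1) is implicit in [1] and cannot be omitted. Every signal has exactly one model satisfying it: cut time wherever the signal changes, and take as clusters the connected components of the level sets. The estimate converges to this model, and hence to no other description of the same signal.

Second, the text of [1] requires a common linear rate, as in (C2), although its Eq. (21) calls the $\gamma_v$ only non-negative. Appendix C shows that the theorem is false if zero limits are allowed without restriction. It also shows that they are harmless when $\min_v n_v/\log n\to\infty$.

Third, a unique minimizer remains the unique minimizer in every subfamily that contains it. This gives [1, Lemma 1], where the total number of clusters is known. If clusters are not required to be connected, apply Theorem 1 to the complete graph, since (1) does not involve the edges.

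## III. Concluding Remarks

The consistency theorem of [1] follows from inequality (5) below, which says that the misfit and the penalty of the selected model together barely exceed the penalty of the true model. The same reasoning gives the binomial version of the theorem (Appendix D).

As in [1], $p$ and $T$ are fixed and the result concerns the exact minimizer. An algorithm that minimizes (1) over a list of candidates inherits the result, provided that its list contains $\mathcal F^0$ for all large $n$. Whether the fused lasso search of [1] has this property is not addressed here.

## Appendix

### A. Proof of Lemma 1

Let $\sigma^2$ and $\mu_4$ be the second and fourth moments of a summand. Then $ES_k^4=k\mu_4+3k(k-1)\sigma^4=O(k^2)$. Doob's maximal inequality [11, Sec. 4.4] states that a martingale $(S_j)$ satisfies $E\max_{j\le k}S_j^4\le(4/3)^4ES_k^4$. Hence

$$Z_m=\frac{\max_{k\le 2^m}S_k^4}{m^2\,4^m}$$

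has expectation $O(m^{-2})$. So $\sum_m Z_m$ has finite expectation, and $Z_m\to0$ almost surely. For $2^{m-1}<k\le2^m$ we obtain $S_k^2\le m2^m\sqrt{Z_m}=o(k\log k)$. ∎

### B. Proof of Theorem 1

Let $y_v$ be the average of the observations in cell $v$, and write

$$\|u\|^2=\sum_v n_vu_v^2,\qquad W=\sum_v\sum_{j\le n_v}(x_{v,j}-y_v)^2,\qquad D(\mathcal F)=\|y-\hat\beta^{\mathcal F}\|^2 .$$

For every signal $u$, expanding the squares gives

$$\sum_v\sum_{j\le n_v}(x_{v,j}-u_v)^2=W+\|y-u\|^2.\tag{2}$$

Thus $\mathrm{SSE}(\mathcal F)=W+D(\mathcal F)$. Block averages minimize (2) among signals that are constant on the blocks, so $D(\mathcal F^0)\le\|y-\beta\|^2$.

Almost surely,

$$\|y-\beta\|^2=o(\log n)\qquad\text{and}\qquad W/n\to\sigma^2.\tag{3}$$

The first statement is Lemma 1 applied in each cell. The second follows from the first, from (2) with $u=\beta$, and from the strong law for the squared errors. Fix an outcome for which (3) holds. The rest of the proof is deterministic.

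By (C2), $\log N_B=\log n+O(1)$ for every block. So, uniformly over the finitely many models,

$$2\,\mathrm{MDL}(\mathcal F)-n\log\frac Wn=n\log\Big(1+\frac{D(\mathcal F)}W\Big)+|\mathcal F|\log n+O(1).\tag{4}$$

At $\mathcal F^0$, the first term on the right is at most $n\|y-\beta\|^2/W=o(\log n)$. Every choice of minimizers $\hat{\mathcal F}$ therefore satisfies

$$\boxed{\;n\log\Big(1+\frac{D(\hat{\mathcal F})}W\Big)+|\hat{\mathcal F}|\log n\;\le\;\big(|\mathcal F^0|+o(1)\big)\log n.\;}\tag{5}$$

Both terms on the left are nonnegative. Dropping the first gives $|\hat{\mathcal F}|\le|\mathcal F^0|$ for large $n$, because both numbers are integers.

Dropping the second gives $D(\hat{\mathcal F})/W\to0$. By (3), the fitted signal $\hat\beta=\hat\beta^{\hat{\mathcal F}}$ then satisfies

$$\|\hat\beta-\beta\|\le D(\hat{\mathcal F})^{1/2}+\|y-\beta\|=o(\sqrt n),$$

and (C2) yields $\hat\beta_v\to\beta_v$ in every cell. For large $n$, cells with different true values thus have different fitted values. In other words, $\beta$ is constant on every fitted block.

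It follows that no node changes its signal during a fitted interval, so by (C1) that interval lies inside a true interval. Each of its clusters is connected and carries one signal value, so by (C1) it lies inside a true cluster. Hence $\hat{\mathcal F}$ refines $\mathcal F^0$. A refinement of $\mathcal F^0$ with at most $|\mathcal F^0|$ blocks is $\mathcal F^0$ itself. ∎

### C. Proposition 1 and Its Proof

This appendix is not needed for Theorem 1. It treats designs in which some $\gamma_v$ may vanish. Write $n_{\min}=\min_v n_v$.

**Proposition 1.**

1) *For every $c>0$ there is a Gaussian example satisfying (C1), with every $n_v/n$ convergent and $n_{\min}\sim c\log n$, in which almost surely $\hat{\mathcal F}\ne\mathcal F^0$ for all large $n$.*
2) *Theorem 1 remains true if (C2) is replaced by $n_{\min}/\log n\to\infty$.*

*Proof:* In both parts all counts tend to infinity, so (3) still holds. So does (4), once $|\mathcal F|\log n$ is replaced by $P(\mathcal F)=\sum_{B\in\mathcal F}\log N_B$.

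*Part 1.* Take two adjacent nodes, $T=2$ and $\sigma=1$. Node 1 has signal $0$ at both times, while node 2 moves from $1$ to $1+c^{-1/2}$. Give each cell of node 2 exactly $q=\lceil c\log n\rceil$ observations, and divide the rest as evenly as possible between the cells of node 1.

The true blocks are the four cells, so $D(\mathcal F^0)=0$ and $P(\mathcal F^0)=(2+o(1))\log n$. The model $\mathcal F$ with two clusters and no change point has $P(\mathcal F)=(1+o(1))\log n$ and

$$D(\mathcal F)=o(\log n)+\frac q2\,(y_{1,2}-y_{2,2})^2=\Big(\frac12+o(1)\Big)\log n .$$

Hence $2\,\mathrm{MDL}(\mathcal F)-2\,\mathrm{MDL}(\mathcal F^0)\le(-\tfrac12+o(1))\log n$, which is eventually negative.

*Part 2.* Since $0\le P\le Tp\log n$, comparison with $\mathcal F^0$ gives $D(\hat{\mathcal F})=O(\log n)$. Thus $\|\hat\beta-\beta\|^2=o(n_{\min})$ and $\hat\beta\to\beta$. As in Appendix B, $\hat{\mathcal F}$ eventually refines $\mathcal F^0$.

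Suppose the refinement is strict for infinitely many $n$, and consider only those $n$. Inside each true block, choose one fitted block with the most observations. For $B\in\hat{\mathcal F}$, let $B^*$ be the block chosen in the true block containing $B$, and put

$$L=\sum_{B\ne B^*}\log N_B\ \ge\ \log n_{\min}\to\infty.$$

A chosen block holds at least a fraction $1/(Tp)$ of the observations of its true block. Therefore $P(\hat{\mathcal F})-P(\mathcal F^0)=L+O(1)$.

Let $e_B$ be the average error in $B$. Using the fitted value of $B^*$ on its whole true block shows that

$$0\le D(\mathcal F^0)-D(\hat{\mathcal F})\le\sum_{B\ne B^*}N_B(e_B-e_{B^*})^2.\tag{6}$$

By the Cauchy–Schwarz inequality and Lemma 1, every fitted block satisfies

$$N_Be_B^2\le\sum_{v\in B}n_v(y_v-\beta_v)^2=o(\log N_B).$$

Since $N_{B^*}\ge N_B$ and $(\log x)/x$ decreases for $x\ge3$, we also have $N_Be_{B^*}^2=o(\log N_B)$. So the right side of (6) is $o(L)$, and

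$$2\,\mathrm{MDL}(\hat{\mathcal F})-2\,\mathrm{MDL}(\mathcal F^0)\ge L+O(1)-\frac nW\big(D(\mathcal F^0)-D(\hat{\mathcal F})\big)=(1+o(1))L.$$

This contradicts the minimality of $\hat{\mathcal F}$. ∎

### D. Proof of Theorem 1 for Binomial Data

In [1, Appendix L] the $x_{v,j}$ are independent Bernoulli variables with means $\beta_v\in(0,1)$, and the last term of (1) is replaced by the negative log-likelihood. Up to a term that does not depend on the model, this equals $\sum_v n_vK(y_v,\hat\beta^{\mathcal F}_v)$, where

$$K(r,s)=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}.$$

Pinsker's inequality states that $K(r,s)\ge2(r-s)^2$, so the sum is at least $2D(\mathcal F)$. In the other direction, $\log x\le x-1$ gives $K(r,s)\le(r-s)^2/(s(1-s))$ for $0<s<1$.

Block averages maximize the likelihood, so at $\mathcal F^0$ the sum is at most $\sum_v n_vK(y_v,\beta_v)=O(\|y-\beta\|^2)$. This is $o(\log n)$ almost surely by Lemma 1. Thus (5) holds with $4D(\hat{\mathcal F})$ as its first term. It gives $D(\hat{\mathcal F})=o(n)$ and, for large $n$, $|\hat{\mathcal F}|\le|\mathcal F^0|$. The proof ends as in Appendix B. ∎
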